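# PAIR ENCODING: A SUBLOGARITHMIC HIERARCHY AND THE VALUE OF A LARGER BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much closer to optimal can pair encoding get when its rule budget is multiplied by $\rho$? A recent theorem gives one binary hierarchy whose prunings match the rule count and the final length of every encoding within $O(\log^2 n)$. We reduce both factors to $O(\log n/\log\log n)$, still with a single hierarchy built in deterministic polynomial time. The construction also trades rules for length. For $\log n\le\rho\le n$, a budget of $\rho k$ gives length within $O(1+\log(n/L^*)/\log\rho)$ of the optimum $L^*$ at budget $k$. In particular, inflation $n^\varepsilon$ gives a constant length factor. Under a subexponential sparse learning-parity-with-noise assumption, we prove matching worst-case lower bounds, already on binary strings. The best length factor at inflation $\rho$ is then $\Theta(\log n/\log\rho)$, and if both factors are polylogarithmic, each is $\Omega(\log n/\log\log n)$.

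## 1 INTRODUCTION

Pair encoding shortens a string by giving names to adjacent pairs of tokens. With a strict budget of $k$ rules, the shortest final length is essentially inapproximable (Anonymous, 2026; Baliga et al., 2026). What can an efficient algorithm achieve with $\rho k$ rules? We determine the answer up to a constant factor for $\log n\le\rho\le n$. The upper bound is unconditional, and the lower bound uses a cryptographic assumption.

One hierarchy can serve many budgets. For `cabcabab`, take the rules $X\to ab$, $Y\to cX$, $Z\to YY$ and $T\to ZX$. Keeping the first zero, one, two, three or four rules leaves $8,5,3,2,1$ tokens. Anonymous (2026, Theorem 4.2) constructs, for every string, a hierarchy whose prunings approximate every feasible pair of rule count and length within $O(\log^2 n)$ in each coordinate. We improve that theorem.

**The central tradeoff.** Our hierarchy has about $\log_B n$ levels, where $B$ is a parameter. Compare it with any encoding that has $r$ rules and $L$ tokens. Each level costs $O(r)$ rules and $O(L)$ tokens, with constants independent of $B$. There is a further cost of $B^{O(1)}r$ rules, which is paid once over all levels and does not affect the length. Choosing $B$ gives the upper bounds in Table 1.

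| Result | Rule factor | Length factor |
|---|---|---|
| Anonymous (2026) | $O(\log^2 n)$ | $O(\log^2 n)$ |
| Corollary 4.3(i) | $O(\log n/\log\log n)$ | $O(\log n/\log\log n)$ |
| Corollary 4.3(ii) | any $\rho\in[\log n,n]$ | $O(1+\log(n/L^*)/\log\rho)$ |
| Theorem 5.2 (conditional) | any $\rho\in[\log n,n]$ | must be $\Omega(\log n/\log\rho)$ |
| Theorem 5.2 (conditional) | must be $\Omega(\log n/\log\log n)$ | any polylogarithm |

Table 1: Each upper bound is attained by one hierarchy for all budgets $k$. The lower bounds also apply to algorithms that know $k$.

Section 3 solves the problem for short words. Section 4 builds the hierarchy from that solution, and Section 5 gives the lower bounds. Appendices A–C complete the proofs.

## 2 MODELS AND PRIOR WORK

**One-string model.** A *forest* for a string $s$ of length $n$ consists of $r$ acyclic binary rules $X\to YZ$ and a sequence of $L$ roots whose yields concatenate to $s$. Every rule is reachable from a root. Forests correspond, with the same $(r,L)$, to executions in which each rule replaces selected disjoint occurrences of a pair (Anonymous, 2026, Theorem 3.2). Write $L^*=L^*(s,k)$ for the least $L$ subject to $r\le k$.

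A *node* is an occurrence in the unfolded forest, and a *host* is a forest with one root. Logarithms have base two unless indicated. Constants in the upper bounds are absolute.

**Pair encoding and tokenization.** The selected-occurrence problem is due to Kozma & Voderholzer (2026). Unless $\mathrm P=\mathrm{NP}$, no sublinear length factor is possible on growing alphabets, even with inflation $1+\varepsilon_0$ for a small constant $\varepsilon_0$ (Anonymous, 2026). Baliga et al. (2026) prove strict-budget hardness of order $n/\log n$ on binary strings.

Direct tokenization, where a vocabulary word need not be built from earlier words, has $n^{1-\varepsilon}$ hardness (Bastan et al., 2026; Ion et al., 2026). For that model, Bastan et al. obtain both bicriteria factors $O(\sqrt M\log n)$ on documents of length at most $M$. They obtain polylogarithmic factors when the budget bounds total vocabulary storage.

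**Grammar compression.** The case $L=1$ is the smallest grammar problem, with classical logarithmic approximations (Rytter, 2003; Charikar et al., 2005; Jeż, 2013). Corollary 4.3(i) includes a sublogarithmic ratio for that case. A bound on total grammar size, however, does not control the rule count when $r\ll L$. Our treatment of powers uses digit tables, as in the addition chains of Brauer (1939) and Yao (1976). The encoding of integer lists as unary runs follows Charikar et al. (2005).

**Borrowed tools.** Frequency pruning comes from Anonymous (2026). Our cut sets are a variant of partitioning and synchronizing sets (Birenzwige et al., 2020; Kempa & Kociumaka, 2019), and we build them with the color reduction of Linial (1992). Asking one tree to be good for all costs $\min\{\cdot,\lambda\}$ parallels simultaneous buy-at-bulk network design (Goel & Post, 2010).

## 3 TRUNCATED COSTS AND SHORT WORDS

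For a multiset $M$ with multiplicities $m_x$ and a real $\lambda>0$, put
$$\Phi_\lambda(M)=\sum_x\min\{m_x,\lambda\}.$$
This is subadditive under multiset union. It is at most $|M|$, and at most $\lambda$ times the number of distinct elements. The *cost* of a collection of internal nodes is $\Phi_\lambda$ of their labels. We write $\Phi_\lambda(H)$ for the cost of all internal nodes of a host $H$.

A set $D$ of host rules is *closed* if it contains the nonterminal children of its members. Expanding all other rules leaves a forest, the *pruning* to $D$, with $|D|$ rules and $L_D$ roots.

**Lemma 3.1** (Frequency pruning; Anonymous, 2026, Lemma 4.1)**.** *Order the rules of a host by decreasing multiplicity, with children first among ties. Every prefix is closed and minimizes $L_D$ among closed sets of at most its size. The set $D_\lambda=\{X:m_X>\lambda\}$ minimizes $\lambda|D|+L_D$, and*
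$$\lambda|D_\lambda|+L_{D_\lambda}=1+\Phi_\lambda(H).\tag{1}$$

*Proof.* A child occurs at least as often as its parent, which gives closure. Expanding a node adds one root, so $L_D=1+\sum_{X\notin D}m_X$. The remaining claims follow from this formula. □

We therefore need one host of small cost for every $\lambda$. The next lemma provides it for short words. For a set $K$ of words, let $c_K(w)$ be the fewest pieces in a factorization of $w$ into single letters and members of $K$.

**Lemma 3.2** (Splitting by popularity)**.** *Let $M$ be a multiset of words with lengths between $2$ and $\ell$. In polynomial time one can find binary rules deriving these words with the following property. Let $T$ be the multiset of internal-node labels in their derivation trees, with one tree per element of $M$. For every $\lambda>0$ and every finite set $K$,*
$$\Phi_\lambda(T)\le2\sum_w c_K(w)\min\{m_w,\lambda\}+\ell^3\lambda|K|.\tag{2}$$

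The algorithm knows neither $\lambda$ nor $K$, and the coefficient $2$ does not depend on $\ell$.

*Proof.* Call a factor $u$ of a word of $M$ *$\lambda$-popular* if it is a letter or if
$$\sum_{w\text{ containing }u}\min\{m_w/\lambda,1\}\ge\ell^2,\tag{3}$$
where the sum runs over distinct words of $M$. The left side is continuous and nonincreasing in $\lambda$. The *popularity* of $u$ is the largest $\lambda$ for which $u$ is $\lambda$-popular. It is $\infty$ for letters and $0$ if there is no such $\lambda$. It can be computed by sorting the multiplicities and solving a linear equation.

Order the factors by decreasing popularity, then by increasing length, then lexicographically. Every proper factor of a word precedes it, and the $\lambda$-popular factors form an initial segment. For each factor $w$ of length at least two, choose the split $w=uv$ for which the later of $u,v$ is earliest. Give $w$ one label with this rule, and discard unused labels.

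Fix $\lambda$. Let $c(w)$ be the fewest popular pieces in a factorization of $w$, and let $U(w)$ count the unpopular nodes in its tree. If $c(w)=1$, then $U(w)=0$. We claim that
$$U(w)\le2c(w)-3\qquad\text{when }c(w)\ge2.\tag{4}$$
If $c(w)=2$, some split has two popular parts. The chosen split then does too, so $U(w)=1$.

Suppose $c=c(w)\ge3$, with optimal factorization $w_1\cdots w_c$ and chosen split $uv$. If this split were strictly inside $w_1$, then $u$ would be popular and $v$ unpopular. Both $w_1$ and $w_2\cdots w_c$ would precede $v$, contradicting the choice. By symmetry the split is not strictly inside $w_c$. Hence
$$c(u),c(v)\le c-1,\qquad c\le c(u)+c(v)\le c+1.$$
If both values are at least two, induction gives $U(w)\le1+2(c+1)-6=2c-3$. If one equals one, it gives $U(w)\le1+2(c-1)-3$. This proves (4).

Each word has at most $\ell^2$ factors. Summing (3) shows that at most $\Phi_\lambda(M)/\lambda$ factors of length at least two are popular. The popular nodes therefore cost at most $\Phi_\lambda(M)$.

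Call a word of $M$ exceptional if it contains an unpopular member of $K$. Since (3) fails for each such member, the exceptional words satisfy $\sum\min\{m_w,\lambda\}\le\ell^2\lambda|K|$. Each has fewer than $\ell$ internal nodes, so these nodes cost at most $\ell^3\lambda|K|$ in total.

Every other word has $c(w)\le c_K(w)$. Its unpopular nodes cost at most $(2c_K(w)-1)\min\{m_w,\lambda\}$. The three contributions sum to at most the right side of (2). □

## 4 ONE HIERARCHY WITH SUBLOGARITHMIC FACTORS

Positions are the integers $0,\ldots,n$. The interval $I=[x,y]$ has length $y-x$ and spells $s[x,y]=s_{x+1}\cdots s_y$. Put $I^{+a}=[x-a,y+a]$. The *window* of radius $a$ at $x$ is $s[x-a,x+a]$.

Fix an integer $B$ with $\max\{5,\log\log n\}\le B\le n$. Set $\tau_j=B^j$ and $h=\lceil\log_B n\rceil$. We use nested sets of positions
$$\{0,\ldots,n\}=S_0\supseteq A_1\supseteq S_1\supseteq\cdots\supseteq A_h\supseteq S_h\supseteq\{0,n\}.$$
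A *block* of one of these sets is an interval between consecutive members. Its *children* are the blocks of the preceding set that it contains. The *type* of an $S_0$-block is its letter. The type of any other block is the sequence of its children's types.

A word is *primitive* if it is not a proper power. Two words are *conjugate* if one is a rotation of the other.

**Lemma 4.1** (Sparse local cuts)**.** *Such sets can be built in deterministic polynomial time so that, for an integer $Q=O(B^4)$, the following hold at every level $j$.*

- **(P1)** *Positions with equal windows of radius $5\tau_j$ agree on membership in $S_j$ and in all preceding sets.*
- **(P2)** *An interval of length $\tau_j$ contains at most five points of $S_j$.*
- **(P3)** *An $A_j$-block with at least two children has length at most $Q\tau_j$.*
- **(P4)** *An $S_j$-block with $e\ge2$ children, called a* run*, has type $v^e$. Its* base *$v$ spells a primitive word of length $\pi_v\le\tau_j$. Two bases at level $j$ that spell conjugate words are equal.*

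Appendix A proves the lemma. By (P2) and (P3), an $A_j$-block has at most $\ell=5QB=O(B^5)$ children.

**Algorithm 1** The host $H_B(s)$

1. Build the sets of Lemma 4.1. A block with one child inherits that child's label.
2. For $j=1,\ldots,h$:
   - **Words.** Apply Lemma 3.2 to the multiset $M_j$ of types of $A_j$-blocks with at least two children. The letters are the types of $S_{j-1}$-blocks.
   - **Tables.** For each base $v$ at level $j$, let $\langle v,1\rangle$ be its label. For $i\ge0$ and $2\le d\le B$, create as needed the rule $\langle v,dB^i\rangle\to\langle v,(d-1)B^i\rangle\langle v,B^i\rangle$.
   - **Joins.** For each run type $v^e$, concatenate the table entries for the nonzero base-$B$ digits of $e$. This takes at most $\log_B e$ fresh rules.
3. Join the at most four blocks of $S_h$, and keep only reachable rules.

**Theorem 4.2** (Universal hierarchy with a tradeoff)**.** *There is an absolute constant $C$ with the following property. For every string $s$ of length $n$ and every $B$ as above, Algorithm 1 builds a host in deterministic polynomial time. For* every *forest of $s$ with $r$ rules and $L$ roots, this same host has a closed set $D$ with*
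$$\boxed{|D|\le C(t+B^{25})\,r,\qquad L_D\le C\,t\,L,\qquad t=1+\log_B(n/L).}\tag{5}$$

**Why wide levels are affordable.** At level $j$, the important positions of the comparison forest are its root boundaries and the splits whose two sides are both long. A block near such a position consists of a few children next to it and a few stretches that avoid it. We take these stretches as the set $K$ in Lemma 3.2. A comparison rule is charged for stretches mainly at the scale of its shorter child. It therefore pays for $B^{O(1)}$ of them over all levels together. The same charge pays for the tables.

Appendix B turns this into the following bound, for an absolute $C_0\ge1$ and every $\lambda>0$:
$$1+\Phi_\lambda(H_B(s))\le C_0\big(tL+(t+B^{25})\lambda r\big).\tag{6}$$
If $r\ge1$, take $\lambda=tL/((t+B^{25})r)$. Then (1) gives $\lambda|D_\lambda|+L_{D_\lambda}\le2C_0tL$, which implies (5) with $C=2C_0$. If $r=0$, then $L=n$ and $D=\varnothing$ suffices.

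**Corollary 4.3** (Weighted and budgeted approximation)**.** *For sufficiently large $n$, each of the following is achieved in deterministic polynomial time by pruning a host that does not depend on $k$ or $\lambda$.*

1. *(i) For every budget $k$, at most $O(\log n/\log\log n)\,k$ rules and length $O(\log n/\log\log n)\,L^*$. The same host approximates $\min(\lambda r+L)$ within $O(\log n/\log\log n)$ for every rational $\lambda>0$.*
2. *(ii) Given $\rho\in[\log n,n]$, for every budget $k$, at most $\rho k$ rules and length $O\big(1+\log(n/L^*)/\log\rho\big)L^*$.*

*Proof.* Take $B=\lfloor\rho^{1/26}\rfloor$, with $\rho=\log n$ in part (i). For large $n$ this value is admissible, $\log B=\Theta(\log\rho)$, and
$$C(t+B^{25})\le O(\log n/\log\log n)+C\rho^{25/26}\le\rho.$$
Apply Theorem 4.2 to an optimal forest. By Lemma 3.1, the frequency prefix of the permitted size is at least as good as the pruning in (5). For the weighted objective, use $D_\lambda$ instead. □

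Part (ii) gives length factor $O(1/\varepsilon)$ at inflation $n^\varepsilon$. It also gives a constant length factor at inflation $\log n$ whenever the optimal average token length $n/L^*$ is polylogarithmic.

## 5 THE LIMIT OF A LARGER BUDGET

The lower bounds use sparse learning parity with noise (LPN), which goes back to Alekhnovich (2003). Subexponential versions are used in cryptography, for example by Ragavan et al. (2024). We need the following form, which asks only for inverse-polynomial advantage.

**Assumption 5.1** (Subexponential sparse LPN)**.** *There are an integer $q\ge3$ and a constant $\delta\in(0,1)$ such that the following holds for all large $N$, with $m=\lceil N^{1+\delta}\rceil$. For some distribution of matrices $G\in\{0,1\}^{m\times N}$ with at most $q$ ones per row, no circuit of size $2^{N^\delta}$ distinguishes*
$$(G,\ Gx+\xi\bmod2)\qquad\text{from}\qquad(G,u)$$
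*with advantage greater than $N^{-\delta}$. Here $x$ and $u$ are uniform bit vectors, and the bits of $\xi$ are independently one with probability $N^{-\delta}$.*

**Theorem 5.2** (Matching barrier)**.** *Under Assumption 5.1 there is $c>0$ with the following property. Suppose a polynomial-time algorithm, on every binary string and budget $k$, returns with probability at least $2/3$ a forest with $r\le\rho(n)k$ and $L\le\beta(n)L^*$, where $\rho,\beta\ge1$. Then for all sufficiently large $n$,*
$$\beta\ge\frac{c\log n}{\log(\rho\log n)}\qquad\text{and}\qquad\rho\ge\frac{c\log n}{\log(\beta\log n)}.\tag{7}$$

Comparing (7) with Corollary 4.3 gives the following.

**Corollary 5.3** (The achievable factors)**.** *Under Assumption 5.1, on binary and on general alphabets: (i) for $\log n\le\rho\le n$, the best worst-case length factor at inflation $\rho$ is $\Theta(\log n/\log\rho)$; (ii) a constant length factor is achievable exactly when the inflation is $n^{\Omega(1)}$; (iii) among polylogarithmic pairs of factors, the pair in Corollary 4.3(i) is optimal in each coordinate up to a constant.*

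**Proof mechanism.** We write $m$ integers of $\Theta(\log n)$ bits as unary runs. In a planted instance, a typical integer is a sum of constantly many numbers from a short hidden list. A small dictionary then achieves length $O(m)$. For random integers, counting shows that every forest has $r+L=\Omega(m\log n/\log m)$. Sparse LPN makes the two cases indistinguishable. Because run lengths add with carries, the reduction proceeds one binary digit at a time. Appendix C gives the proof.

## 6 THE REMAINING FRONTIER

Under sparse LPN, the worst-case value of every inflation between $\log n$ and $n$ is now known up to a constant. Theorem 5.2 also excludes polylogarithmic length at any constant inflation, a case left open by Anonymous (2026). Its assumption is stronger than $\mathrm P\ne\mathrm{NP}$, so it complements the NP-hardness theorem of that paper.

We do not know whether the length bound in (7) follows from a worst-case assumption, or whether Theorem 4.2 extends to rules that must replace every occurrence of their pair. The exponent $25$ is not optimized, and we make no claim about performance at practical input sizes.

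## A CONSTRUCTION OF THE SPARSE LOCAL CUTS

This appendix proves Lemma 4.1. Pad both ends of $s$ with pairwise distinct fresh letters, so that all windows used below exist. The set $S_0$ satisfies (P1) and (P2).

Fix $j\ge1$, and write $\tau=\tau_j$ and $S=S_{j-1}$. Since $5\tau_{j-1}\le\tau$, the window of radius $\tau$ determines membership in $S$ and in all preceding sets. Let $W(x)=s[x-2\tau,x+2\tau]$.

We use the theorem of Fine & Wilf (1965): a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

### A.1 Periodic points

Call $x\in S$ *periodic* if the least period $\pi$ of $W(x)$ is at most $\tau$. Its *period word* $s[x,x+\pi]$ is then primitive, and $W(x)$ contains no padding. Call a periodic point $x$ an *anchor* if its period word is lexicographically least among the words $s[y,y+\pi]$ with $y\in S\cap[x,x+\pi)$. In that case $[x,x+\pi]$ is a *period interval*.

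The word $W(x)$ contains the radius-$\tau$ windows of all positions of $[x,x+\pi]$. Hence $x+\pi\in S$. Moreover, $W(x)$ determines whether $x$ is an anchor and, if so, the types of the $S$-blocks in its period interval. We need two further facts.

**(a) Anchors with conjugate period words have equal windows $W$.** Let the anchors be $x$ and $x'$. Some $y\in[x,x+\pi)$ has $s[y,y+\pi]=s[x',x'+\pi]$. By periodicity, $y$ and $x'$ have equal radius-$\tau$ windows, so $y\in S$. The period word of $x$ is therefore at most that of $x'$. By symmetry the period words are equal, and so are their periodic extensions $W(x)$ and $W(x')$.

**(b) Periodic points at distance at most $2\tau$ have the same $\pi$, and the union of their windows has period $\pi$.** The windows overlap in at least $2\tau$ letters. By Fine–Wilf, the greatest common divisor of the two periods is a period of the overlap, and hence of both windows. Minimality gives the claim.

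Now let $x<x'\le x+2\tau$ be anchors. By (b) and (a), their period words are equal. Primitivity gives $\pi\mid x'-x$. All of $x,x+\pi,\ldots,x'$ then have the same window and are anchors.

Call a maximal sequence of abutting period intervals a *train*. We have shown that period intervals have disjoint interiors, that those in one train have the same sequence of types, and that anchors in different trains are more than $2\tau$ apart.

### A.2 Nonperiodic points

Join two nonperiodic points of $S$ by an edge when their distance is at most $\tau$. By (P2) for $S$, degrees are at most $\Delta=10B$. Color $x$ by the lexicographic rank of $W(x)$, using at most $n+1$ colors. This coloring is proper, because equal windows at distance $d\le\tau$ would have period $d$.

Apply Linial's color reduction twice. One round works as follows. Given $\chi_0$ colors, put $d=\lceil\log\chi_0\rceil$ and choose a prime $p\in(\Delta d,2\Delta d]$. Read the bits of each color as the coefficients of a polynomial $f$ of degree less than $d$ over $\mathbb F_p$. Each vertex picks the least $a$ at which its polynomial differs from those of all its neighbors. Fewer than $p$ values are excluded, so $a$ exists. The pairs $(a,f(a))$ form a proper coloring with at most $(2\Delta d)^2$ colors.

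After two rounds the number of colors is
$$\chi=O\big(B^2(\log B+\log\log n)^2\big)=O(B^4).$$
Order the colors. A *local minimum* is a vertex whose color is smaller than those of all its neighbors.

### A.3 The new sets and their properties

Let $S_j$ consist of:

- the left and right endpoints of trains;
- the points of $S$ with no other point of $S$ within distance $\tau$ to the left, and those with none within distance $\tau$ to the right;
- the local minima that are not interior to a train.

The second item includes $0$ and $n$. Obtain $A_j$ from $S_j$ by adding the endpoints of all period intervals.

**(P1).** Being an endpoint or interior point of a train or period interval depends on the anchors within distance $\tau$, hence on a window of radius $3\tau$. The second item depends on radius $2\tau$. Being a local minimum depends on $W(y)$ for $y$ within distance $3\tau$, hence on radius $5\tau$.

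**(P2).** The definition lists five kinds of points. Two points of the same kind are more than $\tau$ apart.

**(P4).** No point of $S_j$ is interior to a train. So trains are $S_j$-blocks, their children are their period intervals, and every other $S_j$-block has one child. Section A.1, including fact (a), now gives (P4).

**(P3).** We first show that every $x\in S$ is within $(\chi+2)\tau$ of $A_j$. From a nonperiodic point, following edges to smaller colors reaches a local minimum within distance $\chi\tau$. That minimum lies in $S_j$ or in a train, so it is within $\tau$ of $A_j$.

If $x$ is periodic, choose $y\in S\cap[x,x+\pi)$ minimizing $s[y,y+\pi]$. If $y$ is nonperiodic, use the preceding case. Otherwise (b) applies to $x$ and $y$. Each $z\in S\cap[x+\pi,y+\pi)$ then has the same radius-$\tau$ window as $z-\pi$. Thus $z-\pi\in S\cap[x,y)$, and it starts the same word of length $\pi$ as $z$. It follows that $y$ is an anchor, so $y\in A_j$.

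Finally, take an $A_j$-block with at least two children. Each child has an endpoint outside $A_j$, so it has length at most $\tau$ by the second item in the definition of $S_j$. Some point of $S$ is therefore within $\tau$ of the block's midpoint. The block has length at most $Q\tau$, where $Q=2\chi+6$.

All steps take polynomial time, since $\tau_h\le n^2$. □

## B THE COST OF THE HOST

This appendix proves (6) and completes Theorem 4.2. Fix a comparison forest $F$ with $r$ rules and $L$ roots, and fix $\lambda>0$. For $1\le j\le h$, put
$$\omega=\lambda r+L,\qquad u_j=\min\{\omega,\ n/\tau_{j-1}\}.$$
Level $j$ of Algorithm 1 creates $|S_{j-1}|-|S_j|$ nodes. By (P2), this is $O(n/\tau_{j-1})$.

### B.1 Charging comparison rules

Identify each node of $F$ with its interval. The *cuts* of $F$ are the $L+1$ endpoints of its roots. The *split* of an internal node is the position between its children. For a rule $X$, let $\sigma_X$ be the length of its shorter child. We use two observations.

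**Separation.** Consider the nodes whose rules have $\sigma_X>\theta$. Their splits are more than $\theta$ from each other and from every cut. Indeed, such a split is more than $\theta$ from every position not interior to its node. No cut is interior to a node. Of two distinct nodes, at least one does not contain the other's split in its interior.

**Transfer.** Fix one *reference node* for each rule. Suppose $I^{+5\tau_j}$ lies in a node labelled $X$. By (P1), the corresponding copy of $I$ in the reference node has the same blocks and types through level $j$.

Let $\mathcal S_j$ be the multiset of types of the $S_j$-blocks.

**Lemma B.1** (Blocks)**.** $\Phi_\lambda(\mathcal S_j)=O(u_j)$.

*Proof.* By (P2), any position lies in $I^{+5\tau_j}$ for only $O(1)$ blocks $I$ of $S_j$. So $O(L)$ of these extensions contain a cut. Every other extension lies inside a root and contains the split of the lowest node that contains it. By transfer, each rule accounts for $O(1)$ types in this way. The cost is thus $O(L+\lambda r)$. It is also at most $|S_j|=O(n/\tau_{j-1})$. □

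The next lemma is the reason a rule does not pay for $B^{O(1)}$ objects at every level.

**Lemma B.2** (Sliding margin)**.** *Let $I$ have length at least two, let $\mu\ge1$ be an integer, and suppose $I^{+\mu}$ lies in a root. There are nodes with distinct labels, each containing $I$ and each with its split interior to $I^{+\mu}$, whose labels satisfy*
$$\sum_X\min\{\sigma_X/\mu,1\}\ge1.$$

*Proof.* For $a=0,\ldots,\mu-1$, select the lowest node containing $I^{+a}$. The selected nodes are nested, so distinct ones have distinct labels. The split of the node selected for $a$ is interior to $I^{+a}$. Hence the first letter of $I^{+a}$ lies in the left child and the last letter lies in the right child. A node labelled $X$ is therefore selected for at most $\min\{\sigma_X,\mu\}$ values of $a$. Sum over the nodes and divide by $\mu$. □

When we apply this lemma to an object, we say that the object *charges* $\min\{\sigma_X/\mu,1\}$ to each of these rules.

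### B.2 Word nodes

At level $j$, put $\mu=\tau_{j-1}$ and $\theta_j=(Q+12)\tau_j$. Call a position *major* if it is a cut or the split of a node with $\sigma_X>\theta_j$.

Consider the intervals $I$ of length at most $Q\tau_j$ that are unions of $S_{j-1}$-blocks and for which $I^{+6\mu}$ contains no major position. Let $K_j$ be the set of their sequences of block types.

**Lemma B.3** (Few stretches over all levels)**.** $\sum_j|K_j|=O(\ell^2r)$.

*Proof.* For each word of $K_j$, choose one such interval $I$, and apply Lemma B.2 to $I^{+5\mu}$ with margin $\mu$. A charged rule has $\sigma_X\le\theta_j$, because the split of its node is not major.

By transfer, the same word occurs between two points of $S_{j-1}$ within distance $\theta_j$ of the split of the reference node. There are $O(\ell)$ such points, so $O(\ell^2)$ words charge $X$ at this level. Therefore
$$\sum_j|K_j|\le O(\ell^2)\sum_X\ \sum_{j:\ \theta_j\ge\sigma_X}\min\{\sigma_X/\tau_{j-1},1\}.$$
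Since $\theta_j/\tau_{j-1}=O(B^5)$, only $O(1)$ levels satisfy $\tau_{j-1}\le\sigma_X\le\theta_j$. The terms with $\tau_{j-1}>\sigma_X$ form a geometric series of sum less than two. □

**Lemma B.4** (Words)**.** *All word nodes together cost $O(\sum_ju_j+B^{25}\lambda r)$.*

*Proof.* Let $I$ be an $A_j$-block with type $w\in M_j$, and suppose $I^{+6\mu}$ contains $g$ major positions. By (P2), only $O(g)$ children $J$ of $I$ have a major position in $J^{+6\mu}$. Each maximal group of the other children gives a word of $K_j$, using (P3) for its length. Hence $c_{K_j}(w)=O(g+1)$.

Because $A_j\subseteq S_{j-1}$, each position lies in $I^{+6\mu}$ for $O(1)$ blocks $I$ of $A_j$. We bound $\sum_wc_{K_j}(w)\min\{m_w,\lambda\}$ by dividing the blocks into three classes.

1. *No major position.* Then $w\in K_j$. These blocks contribute at most $\lambda|K_j|$.
2. *A major split.* Every point of $I^{+6\mu}$ and of $I^{+5\tau_j}$ is within $\theta_j$ of that split. Separation gives $g=1$, and $I^{+5\tau_j}$ lies in the node of the split. By transfer, each rule accounts for $O(1)$ types. These blocks contribute $O(\lambda r)$.
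3. *At least one cut and no major split.* Each block contributes $O(g)$, for a total of $O(L)$.

By Lemma 3.2, the word nodes of level $j$ cost $O(\omega+\ell^3\lambda|K_j|)$. Their cost is also at most their number, so $\omega$ may be replaced by $u_j$. Sum over $j$, and use Lemma B.3 and $\ell^5=O(B^{25})$. □

### B.3 Join nodes

A run $v^e$ at level $j$ with $e\ge5$ has six points of $S_{j-1}$ in an interval of length $5\pi_v$. By (P2) and (P4),
$$\tau_{j-1}/5<\pi_v\le\tau_j.\tag{8}$$

**Lemma B.5** (Joins)**.** *The join nodes of all runs together cost $O(\sum_ju_j)$.*

*Proof.* Only runs with $e\ge B\ge5$ have joins. Take one at level $j$. By (8), its length exceeds $e\tau_{j-1}/5$. By (P3) and (P4), it remains an $S_i$-block for every $i>j$ such that $Q\tau_i$ is less than its length. It is therefore a block of at least
$$\max\{1,\log_Be-O(1)\}=\Omega(\log_Be)$$
of the sets $S_i$.

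Its type at such a level is its run type wrapped in one-element sequences. Distinct run types thus stay distinct, and all occurrences of one run type stay equal. The joins of a run type with multiplicity $m$ cost at most $(\log_Be)\min\{m,\lambda\}$. The total is consequently $O(\sum_i\Phi_\lambda(\mathcal S_i))$, and Lemma B.1 applies. □

### B.4 Table nodes

Call a run *long* if $e\ge32$. For a base $v$ of a long run, let $z_v$ be the greatest length of an interval that lies both in a long run with base $v$ and in a root of $F$. Call $v$ *covered* if $z_v\ge32\pi_v$.

**Lemma B.6** (Periodic scales)**.** $\sum_{v\text{ covered}}\log(z_v/\pi_v)=O(r)$, *where the sum includes all levels.*

*Proof.* For covered $v$, there are $\Omega(\log(z_v/\pi_v))$ powers of two $\mu$ with $2\pi_v\le\mu\le z_v/8$. It suffices to show that there are $O(r)$ such pairs $(v,\mu)$.

For each pair, take an interval of length $8\mu$ lying in a long run with base $v$ and in a root. By separation, it contains at most one split with $\sigma_X>8\mu$. One of its halves, $J$, has no such split in its interior. Apply Lemma B.2 with margin $\mu$ to the central interval of length $2\mu$ in $J$. Every charged rule has $\sigma_X\le8\mu$.

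For a charged node, consider the $\mu$ letters next to its split on the side toward the center of $J$, taking either side if the split is the center. They lie in both the node and the run. Since $\mu\ge2\pi_v$, Fine–Wilf and primitivity show that their least period is $\pi_v$. They therefore determine the conjugacy class of the word spelled by $v$.

Thus $X$ and $\mu$ leave at most two possible classes, one for each side. By (8) and $B\ge5$, each class has long runs on at most two levels. By (P4), it has at most one base per level. The total charge to $X$ is at most
$$4\sum_{\mu=2^i\ge\sigma_X/8}\min\{\sigma_X/\mu,1\}=O(1).\qquad\square$$

**Lemma B.7** (Tables)**.** *All table nodes together cost $O(\sum_ju_j+B\lambda r)$.*

*Proof.* At level $j$, the nodes of runs that are not long cost at most $32\Phi_\lambda(\mathcal S_j)=O(u_j)$.

In a long run with an uncovered base, any 32 consecutive children have a cut in the interior of their union. The run has fewer than $e$ table nodes and at least $\lfloor e/32\rfloor\ge e/64$ interior cuts. Runs at one level have disjoint interiors, so these nodes number $O(L)$ per level.

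For covered $v$, let $E_v$ be the least power of $B$ exceeding $z_v/\pi_v$. There are $O(B\log(z_v/\pi_v))$ table labels with exponent at most $E_v$. By Lemma B.6, all nodes with such labels cost $O(B\lambda r)$ in total.

If $dB^i>E_v$ with $d\le B$, then $B^i\ge E_v$. The table nodes with larger exponents therefore form binary trees whose leaves are labelled $\langle v,E_v\rangle$. Each leaf is longer than $z_v$, so it has a cut in its interior. These nodes also number $O(L)$ per level.

Both $O(L)$ counts are at most the number of nodes at level $j$, so both are $O(u_j)$. □

### B.5 Summation

The last step of Algorithm 1 adds at most three nodes. Lemmas B.4, B.5 and B.7 give
$$1+\Phi_\lambda(H_B(s))=O\Big(1+\sum_ju_j+B^{25}\lambda r\Big).$$
The first $\lceil t\rceil$ values $u_j$ are each at most $\lambda r+L$. The remaining ones are bounded by the geometric sequence $n/\tau_{j-1}$, whose sum is $O(L)$ by the definition of $t$. This proves (6). □

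## C PLANTED SUMS AND THE LOWER BOUNDS

This appendix proves Theorem 5.2 with $c=\delta/(100(2q+6))$. Its notation is independent of Appendices A and B.

Suppose one inequality of (7) fails at a sufficiently large $n$. Let $g$ be the factor on its left side, and let $R$ be the other factor multiplied by $\log n$. Then
$$g\log R<c\log n,\qquad 1\le g\le\log n\le R<n^c.\tag{9}$$
Set
$$d=\lfloor\tfrac12\log n\rfloor,\qquad N=\lceil R^{3/\delta}\rceil,\qquad m=\lceil N^{1+\delta}\rceil.$$
For large $n$ we have $N^\delta\ge\log^3n$ and $RN\le m\le R^{7/\delta}\le n^{1/4}$.

For $y\in\{0,\ldots,2^d-1\}^m$, define
$$s_y=\Big(\prod_{i=1}^m a^{q2^d+y_i}\,b\Big)b^z,$$
where $z$ is chosen to make the length $n$. The product has length at most $(q+1)m2^d<n$, so $z\ge1$. The map $y\mapsto s_y$ is injective.

### C.1 Planted instances have short encodings

Sample one matrix $G$ and independent pairs $(x^{(p)},\xi^{(p)})$ for $0\le p<d$, as in Assumption 5.1. Over the integers, put
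$$X=\sum_p2^px^{(p)},\qquad E=\sum_p2^p\xi^{(p)}.$$
The *planted* vector is $y=(GX+E)\bmod2^d$. We have $(GX+E)_i=y_i+\kappa_i2^d$ with $0\le\kappa_i\le q$, and hence
$$q2^d+y_i=(GX)_i+E_i+(q-\kappa_i)2^d.\tag{10}$$

Build $a^{2^p}$ for $p\le d$, each nonempty $a^{X_j}$, and $b^z$. Binary expansion uses at most $(N+1)d+2\log n\le N\log n$ rules. By (10), run $i$ needs at most $2q$ tokens, plus one for each nonzero bit of $E_i$.

The expected total number of those bits is $dmN^{-\delta}=o(m)$. By Markov's inequality, it is at most $m$ with probability $1-o(1)$. On that event, with $k_0=\lfloor N\log n\rfloor\le m$,
$$L^*(s_y,k_0)\le(2q+3)m,\qquad L^*\big(s_y,(2q+4)m\big)=1.$$
The second statement follows from the first by joining the roots.

If the first inequality of (7) failed, run the algorithm at budget $k_0$. A successful output has $r\le RN\le m$ and $L\le(2q+3)gm$. If the second failed, run it at budget $(2q+4)m$. A successful output then has $r\le(2q+4)gm$ and $L\le R\le m$. In both cases
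$$r+L\le Z:=\lceil(2q+5)gm\rceil.$$
Our test accepts $y$ when the output is a valid forest of $s_y$ satisfying this bound. It accepts a planted vector with probability at least $2/3-o(1)$.

### C.2 Uniform instances have none

Joining the roots of an accepted forest gives a one-root forest with at most $Z$ rules. At most $(Z+2)^{2Z}$ binary strings of length $n$ have one. For large $n$ we have $Z+2\le R^{9/\delta}$. By (9), the logarithm of this count is at most
$$2(2q+6)gm\cdot\frac9\delta\log R\le0.18\,m\log n\le md/2.$$
A uniform $y$ is thus accepted with probability at most $2^{-md/2}$. The test distinguishes planted from uniform vectors with advantage at least $1/2$.

### C.3 One digit at a time

For $0\le p\le d$, let
$$Y_p=\sum_{p'<p}2^{p'}\big(Gx^{(p')}+\xi^{(p')}\big),$$
computed over the integers. In *hybrid* $p$, the low $p$ bits of each coordinate are those of $Y_p$, and the other $d-p$ bits are uniform. Hybrid $0$ is uniform and hybrid $d$ is planted. The test therefore distinguishes some consecutive hybrids $p$ and $p+1$ with advantage at least $1/(2d)$.

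Given a challenge $(G,w)$, sample $Y_p$ using this $G$. Take $(Y_p+2^pw)\bmod2^{p+1}$ as the low $p+1$ bits, and choose the higher bits uniformly.

If $w$ is uniform, then bit $p$ of each coordinate is uniform and independent of the rest, so the result is hybrid $p$. If $w=Gx+\xi\bmod2$, then
$$2^pw\equiv2^p(Gx+\xi)\pmod{2^{p+1}},$$
so the result is hybrid $p+1$.

Run the test on this vector, and fix all auxiliary randomness by averaging. We obtain a circuit of size $n^{O(1)}<2^{\log^3n}\le2^{N^\delta}$ with advantage at least $1/(2d)>N^{-\delta}$. Since $N$ tends to infinity with $n$, this contradicts Assumption 5.1. □
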